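# The exact dimension limit of conditional quantile screening in ultrahigh-dimensional heterogeneous data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine how many predictors can be screened when every predictor affecting the $\tau$th conditional quantile has marginal utility at least $\delta$, in the sense of Wu & Yin (2015). The limit is $\log p\sim nJ_\tau(\delta)$ for an explicit function $J_\tau$. Below it, their statistic retains all active predictors in a model of polynomial size. Above it, every procedure with polynomial model size fails for some distribution. We assume independent and identically distributed observations, continuous predictors and no atom of the response at the quantile. We also assume that the utilities have at most polynomial sum, that $\delta$ is at most a fixed fraction of its largest possible value, and that $nJ_\tau(\delta)/\log n\to\infty$. The result allows $\log p$ proportional to $n$, where the Gaussian approximation gives the wrong constant, and quantile levels tending to zero. The main tool is a finite-sample tail bound, with the exact exponent, for the two-sample Cramér–von Mises statistic. Versions are given for independent censoring and for an unknown quantile level.

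*Some key words*: Censored data; Cramér–von Mises statistic; Feature screening; Large deviation; Minimax optimality; Quantile regression; Ultrahigh dimensionality.

## 1. INTRODUCTION

Genomic and imaging studies often record far more predictors than subjects, and most predictors are discarded by a marginal screen before a model is fitted. Fan & Lv (2008) required that such a screen keep all the relevant predictors with probability tending to one. Model-free screens have since been built from distance correlation (Li et al., 2012) and from conditional distribution functions (Mai & Zou, 2013; Cui et al., 2015). For heterogeneous data, He et al. (2013), Shao & Zhang (2014) and Wu & Yin (2015) target a single conditional quantile.

Let $Y$ be the response and $Z=(Z_1,\ldots,Z_p)^{\mathrm T}$ the predictors. Let $\mathcal A_\tau$ be the set of $k$ such that the conditional quantile $Q_\tau(Y\mid Z)$ depends on $Z_k$. Wu & Yin (2015) rank the predictors by an estimate of a quadratic utility $D_k$, defined in § 2·1. Their Theorem 1 assumes that $D_k\ge 2cn^{-\alpha}$ on $\mathcal A_\tau$, with $\alpha<1/2$. It gives error bounds of order $p\exp(-c_1n^{1-2\alpha})$ with $c_1$ unspecified, and hence allows $\log p=o(n^{1-2\alpha})$. Recent guarantees for other utilities have the same form, up to logarithmic factors (Chen et al., 2026; Cheng et al., 2026). Such bounds do not say where screening ceases to be possible.

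We locate that point. Define

$$
\psi(\theta)=\log(1-\tau+\tau e^\theta)-\tau\theta,\qquad A(h)=\int_{-\infty}^{\infty}\{h-\psi(\theta)\}_+^{1/2}\,d\theta,
$$

$$
J_\tau(\delta)=\sup_{h>0}\Big[3\{\delta A(h)^2/4\}^{1/3}-h\Big].\tag{1}
$$

Under Conditions 1–4 of § 3, the statistic of Wu & Yin (2015) screens successfully at signal level $\delta$ if $\log p\le(1-\epsilon)nJ_\tau(\delta)$. If $\log p\ge(1+\epsilon)nJ_\tau(\delta)$, no procedure with polynomial model size succeeds uniformly. The one formula covers weak signals, signals of constant size and extreme quantiles.

Several parts of this picture have precedents. Results for the Kolmogorov filter (Mai & Zou, 2013) and for decision stumps (Klusowski & Tian, 2020) already suggest the order $n\delta$, although not the constant. Exact selection boundaries are known in sequence models (Butucea et al., 2018; Gao, 2019; Gao & Stoev, 2020). Mutual information governs the separate testing of inputs in designed screening experiments (Malyutov & Mateev, 1980; Scarlett & Cevher, 2018), and our lower bound adapts the strong converse argument of Wolfowitz (1957). The closest probabilistic work concerns logarithmic large deviation asymptotics (Hoadley, 1967; Mogulskii, 1977; Nikitin, 1984). In particular, Nikitin treated two-sample Cramér–von Mises statistics by branching theory and obtained their local Bahadur efficiency.

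To our knowledge, the global formula (1), the finite-sample bound in Proposition 2 and the resulting screening limit are new. Our proof makes a transport map, of the kind used by Cordero-Erausquin et al. (2004) for Sobolev inequalities, into a predictable process. We combine it with the cyclic shift of Dvoretzky & Motzkin (1947). All proofs are in the Supplementary Material at the end of the paper.

## 2. SCREENING PROCEDURES

### 2·1. *Conditional quantile screening for a complete response*

We observe $n$ independent copies of $(Y,Z)$. Let $q$ be the $\tau$th quantile of $Y$, and put $B=I(Y\le q)$ and $v=\tau(1-\tau)$. Suppose that $\mathrm{pr}(Y=q)=0$ and that each $Z_k$ is continuous. Let $U_k$ be the probability integral transform of $Z_k$, and let $\eta_k(u)=\mathrm{pr}(B=1\mid U_k=u)$.

For any $\eta:[0,1]\to[0,1]$ with integral $\tau$, define

$$
d(u)=\int_0^u(\eta-\tau),\qquad D(\eta)=\int_0^1d^2,\qquad K(\eta)=\int_0^1\Big\{\eta\log\frac{\eta}{\tau}+(1-\eta)\log\frac{1-\eta}{1-\tau}\Big\}.
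$$

Then $D_k=D(\eta_k)$ is the utility written $\|d_k\|$ by Wu & Yin (2015), and $K(\eta_k)$ is the mutual information between $B$ and $Z_k$. We have $D_k=0$ exactly when $Z_k$ is independent of $B$. This allows $Z_k$ to affect the rest of the distribution of $Y$.

Since $|d(u)|\le\tau$, the utility is small at extreme levels. Its largest possible value is $\bar\delta_\tau=v^2/3$, as the next result implies.

**PROPOSITION 1.** *Let $0<\tau<1$.*

(i) *For $0\le\delta\le\bar\delta_\tau$, $J_\tau(\delta)=\min\{K(\eta):D(\eta)=\delta\}$. For $\delta>\bar\delta_\tau$, $J_\tau(\delta)=\infty$.*

(ii) *As $\delta\uparrow\bar\delta_\tau$, $J_\tau(\delta)\to J_\tau(\bar\delta_\tau)=H(\tau)=-\tau\log\tau-(1-\tau)\log(1-\tau)$.*

(iii) *For $\delta>0$, $J_\tau(\delta)>\pi^2\delta/(2v)$. The ratio of the two sides tends to one as $\delta/v^2\to0$.*

Consider a sample of size $\nu$ with binary labels, $m$ of which equal one. List the labels $b_1,\ldots,b_\nu$ in increasing order of $Z_k$ and set

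$$
S_j=\sum_{i\le j}(b_i-m/\nu),\qquad \mathcal D=\nu^{-3}\sum_{j=1}^{\nu}S_j^2.\tag{2}
$$

Let $\hat D_k$ be (2) for the whole sample when the $m=\lceil n\tau\rceil$ smallest responses have label one, ties being broken by index. For a threshold $\lambda$, we select

$$
\hat{\mathcal A}_\tau=\{k:\hat D_k\ge\lambda\}.
$$

For untied responses, the partial sums used by Wu & Yin (2015) differ from $-S_j$ by at most one. The square roots of the two statistics therefore differ by at most $1/n$, and Theorem 1 below holds for either.

**PROPOSITION 2.** *Let $1\le m<n$ and $c_n=\{n/(n+1)\}^3$. If $(b_1,\ldots,b_n)$ is uniformly distributed over the binary sequences with $m$ ones, then for every $y>0$,*

$$
\mathrm{pr}(\mathcal D\ge y)\le(2n)^{3/2}\exp\{-(n+1)J_{m/n}(c_ny)\}.
$$

Neither the ratio $m/n$ nor the size of the deviation is restricted.

### 2·2. *Conditional quantile screening for a censored response*

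Suppose that we observe $X=\min(Y,C)$ and $\Delta=I(Y\le C)$ in place of $Y$. Put $G(t)=\mathrm{pr}(C\ge t)$. Let $\hat G$ be its Kaplan–Meier estimator, and let $\hat q$ be the Kaplan–Meier estimator of $q$.

We use a randomized form of inverse probability weighting. Draw independent uniform variables $W_1,\ldots,W_n$. Observation $i$ has label zero if $X_i>\hat q$. It has label one if

$$
X_i\le\hat q,\qquad\Delta_i=1,\qquad W_i\le\hat G(\hat q)/\hat G(X_i).
$$

All other observations are discarded. Let $\hat D_k^*$ be (2) for the retained sample, and put $\hat{\mathcal A}^*_\tau=\{k:\hat D^*_k\ge\lambda\}$.

This statistic estimates $D_k$ itself, which differs from the censored utility of Wu & Yin (2015). Given $Z_k$ and $C=c<q$, their weighted indicator has mean $1-(1-\tau)\,\mathrm{pr}(Y>c\mid Z_k)/\mathrm{pr}(Y>c)$. Their censored utility therefore need not vanish when $D_k=0$.

### 2·3. *Conditional distribution function screening*

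When no level is singled out, let $\hat D_{k,m}$ be (2) with label one on the $m$ smallest responses. Proposition 2 puts all levels on a common scale. For $0<\beta<1$, define

$$
T_k=(n+1)\max_{1\le m<n}J_{m/n}(c_n\hat D_{k,m}),\qquad \hat{\mathcal A}=\{k:T_k\ge\log(3n^{5/2}p/\beta)\}.
$$

## 3. THEORETICAL PROPERTIES

We take $\tau\le1/2$; upper quantiles are handled by changing the sign of $Y$. The quantities $p,\tau,\delta$ and the law of $(Y,Z)$ may all depend on $n$.

*Condition* 1. Each $Z_k$ is continuous, and $\mathrm{pr}(Y=q)=0$.

*Condition* 2. For every $k\in\mathcal A_\tau$, $D_k\ge\delta>0$.

*Condition* 3. For a constant $\gamma\ge0$, $\sum_kD_k\le n^\gamma$.

*Condition* 4. For a constant $\rho\in(0,1)$, $\delta\le\rho\bar\delta_\tau$; moreover, $nJ_\tau(\delta)/\log n\to\infty$.

*Condition* 5. The level $\tau$ and the marginal laws of $Y$ and $C$ are fixed, and $C$ is independent of $(Y,Z)$. The distribution function $F$ of $Y$ and the function $G$ are continuous up to some point beyond $q$ and are differentiable at $q$. Also, $F'(q)>0$ and $\kappa=G(q)>0$.

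Condition 1 requires no density. Condition 2 is the signal condition of Wu & Yin (2015). Condition 3 is used only to keep the active set and the selected model of polynomial size. It is implied by their assumption $E(\|V\|_{\mathrm E}^2)=O(n^\gamma)$, after enlarging $\gamma$. That assumption forces $p$ to be polynomial for fixed $\tau$, because each continuous predictor contributes at least $\tau^2/2$ to the expectation. The second part of Condition 4 is equivalent, given the first, to $n\delta/(\tau\log n)\to\infty$.

Our main result identifies the largest dimension that can be screened.

**THEOREM 1.** *Suppose that Condition 4 holds, and fix $\epsilon\in(0,1)$.*

(i) *There are positive constants $\zeta,\xi,c$, depending only on $\epsilon$ and $\rho$, with the following property. If $\log p\le(1-\epsilon)nJ_\tau(\delta)$ and $\lambda=(1-2\zeta)^2\delta$, then for all large $n$ and all laws satisfying Conditions 1–3,*

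$$
\mathrm{pr}\Big\{\mathcal A_\tau\subseteq\hat{\mathcal A}_\tau,\ \ |\hat{\mathcal A}_\tau|\le(\xi\delta)^{-1}\sum_kD_k\Big\}\ge1-\exp\{-cnJ_\tau(\delta)\}.
$$

(ii) *If $\log p\ge(1+\epsilon)nJ_\tau(\delta)$ and $\log M=o\{nJ_\tau(\delta)\}$, then every selection rule $\check{\mathcal A}$ satisfies*

$$
\inf\ \mathrm{pr}(\mathcal A_\tau\subseteq\check{\mathcal A},\ |\check{\mathcal A}|\le M)\to0,
$$

*where the infimum is over the laws satisfying Conditions 1–3.*

The model size in (i) is $O(n^{\gamma+2})$, so the two parts match. On the event in (i), the $M$ top-ranked predictors contain $\mathcal A_\tau$ for any $M\ge(\xi\delta)^{-1}\sum_kD_k$. Knowledge of $\delta$ is thus unnecessary for ranking. Inactive predictors may depend on the response, and Condition 3 is the only limit on this dependence.

The next two theorems hold at every sample size. Write $r_t=(\tau t/n)^{1/2}$ and $s=|\mathcal A_\tau|$.

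**THEOREM 2.** *Suppose that Condition 1 holds and that $1\le t\le n\tau$.*

(i) *For every nonempty set $\mathcal K$ of predictors,*

$$
\mathrm{pr}\Big(\max_{k\in\mathcal K}|\hat D_k^{1/2}-D_k^{1/2}|>9r_t\Big)\le8|\mathcal K|e^{-t}.
$$

(ii) *If also Condition 2 holds, $s\ge1$, $15r_t\le\delta^{1/2}$ and $\lambda=(\delta^{1/2}-9r_t)^2$, then*

$$
\mathrm{pr}\big[\mathcal A_\tau\subseteq\hat{\mathcal A}_\tau\subseteq\{k:D_k>0\}\big]\ge1-8se^{-t}-(2n)^{3/2}p\exp\big[-nJ_\tau\{(\delta^{1/2}-15r_t)^2\}\big].
$$

Taking $r_t$ to be a small multiple of $\delta^{1/2}$ in (i) improves the sure screening exponent of Wu & Yin (2015) from $n^{1-2\alpha}$ to $n^{1-\alpha}$.

**THEOREM 3.** *Let $0<\delta<\bar\delta_\tau$, $M\ge1$ and $x>0$. For every possibly randomized rule $\check{\mathcal A}$, there is a law for which*

$$
\mathrm{pr}(\mathcal A_\tau\subseteq\check{\mathcal A},\ |\check{\mathcal A}|\le M)\le\frac Mp\exp\{nJ_\tau(\delta)+x\}+\frac{nJ_\tau(\delta)\{2+\log(1/\tau)\}}{x^2}.
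$$

*This law has a standard normal response and independent uniform predictors. One predictor is active, with utility $\delta$, and the others are independent of the response.*

Theorems 2 and 3 locate the transition more precisely when the inactive predictors have $D_k=0$. Fix $\tau$, $s\ge1$, $\delta\in(0,\bar\delta_\tau)$ and $\beta\in(0,1)$. By Lemma 2(i) below, there is a constant $L$ for which the following holds at large $n$. If $\log p\le nJ_\tau(\delta)-Ln^{1/2}$, then $\hat{\mathcal A}_\tau=\mathcal A_\tau$ with probability at least $1-\beta$. If $\log p\ge nJ_\tau(\delta)+Ln^{1/2}$, every rule of polynomial size has success probability at most $\beta$ for some law with one active predictor. We do not determine the best $L$.

Censoring multiplies the worst-case limit by $\kappa$.

**THEOREM 4.** *Suppose that Condition 4 holds, and fix $\epsilon\in(0,1)$.*

(i) *Under Conditions 1–3 and 5, if $\log p\le(1-\epsilon)\kappa nJ_\tau(\delta)$, then for suitable constants $\zeta,\xi>0$ the event in Theorem 1(i) holds for $\hat{\mathcal A}^*_\tau$ with probability tending to one.*

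(ii) *Fix $\tau$, $q$ and a function $G$ as in Condition 5. There is a uniform law for $Y$, with $\tau$th quantile $q$, such that if $\log p\ge(1+\epsilon)\kappa nJ_\tau(\delta)$, then the conclusion of Theorem 1(ii) holds for censored data with these marginal laws.*

Part (ii) is a worst-case statement: for a particular response distribution a larger dimension may be attainable. Our last result shows that searching over all levels costs nothing to first order. Let $D_k(\tau)$ denote the utility at level $\tau\in(0,1)$.

**THEOREM 5.** *Suppose that $Y$ and each $Z_k$ are continuous.*

(i) *For all $n\ge2$ and $p$, the probability that $\hat{\mathcal A}$ contains a predictor independent of $Y$ is at most $\beta$.*

(ii) *Fix $\beta,\epsilon,\rho\in(0,1)$ and $\gamma\ge0$, and let $\log p/\log n\to\infty$. Let $\mathcal S$ be a set of at most $n^\gamma$ predictors. Suppose that each $k\in\mathcal S$ has a level $\tau_k$ and a number $\delta_k\le\min\{D_k(\tau_k),\rho\bar\delta_{\tau_k}\}$ with $nJ_{\tau_k}(\delta_k)\ge(1+\epsilon)\log p$. Then $\mathrm{pr}(\mathcal S\subseteq\hat{\mathcal A})\to1$.*

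## 4. EXAMPLES

The following examples are analytical; we report no simulations.

*Example* 1. Fix $\tau$ and let $\delta=2cn^{-\alpha}$ with $0<\alpha<1$. By Theorem 1 and Proposition 1(iii), the limit is

$$
\log p\sim\frac{\pi^2c}{\tau(1-\tau)}\,n^{1-\alpha}.
$$

For $\alpha=1/3$, the admissible order of $\log p$ rises from $o(n^{1/3})$ to $n^{2/3}$. The range $1/2\le\alpha<1$ is outside the theorem of Wu & Yin (2015).

Their simulation design satisfies Condition 3 for all $p$. There $Z$ is Gaussian with correlations $0{\cdot}8^{|i-j|}$, and $Y$ is a function of $Z_1,\ldots,Z_{22}$ and an independent error. The Markov property and the maximal correlation inequality of Gebelein (1941) give $D_k\le v\,0{\cdot}64^{k-22}/6$ for $k>22$.

*Example* 2. Fix $\tau$ and $\delta\in(0,\bar\delta_\tau)$. The critical value of $n^{-1}\log p$ is $J_\tau(\delta)$. It is strictly larger than the value $\pi^2\delta/(2v)$ suggested by the Brownian bridge limit of the statistic. As $\delta\uparrow\bar\delta_\tau$, the two values tend to $H(\tau)$ and $\pi^2v/6$. These are $0{\cdot}693$ and $0{\cdot}411$ at $\tau=0{\cdot}5$, and $0{\cdot}199$ and $0{\cdot}078$ at $\tau=0{\cdot}05$. Their ratio is unbounded as $\tau\to0$.

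*Example* 3. Let $\tau=n^{-b}$ with $0<b<1$, and let $\delta=\rho\bar\delta_\tau$. Then $nJ_\tau(\delta)$ has order $n^{1-b}$, and Condition 4 holds. The dimension can be exponential in the number $n\tau$ of tail observations, and (1) gives the exact exponent.

## SUPPLEMENTARY MATERIAL

### S1. *A deterministic inequality*

The function $\psi$ is the cumulant generating function of a centred Bernoulli variable with mean $\tau$. It is strictly convex, with minimum $\psi(0)=0$. For $h>0$, let $\theta^-<0<\theta^+$ be the roots of $\psi=h$.

**LEMMA 1.** *For real $f_1,\ldots,f_n$, write $S_j=f_1+\cdots+f_j$.*

(i) *If $S_n=0$, some cyclic shift of the sequence or of its reversal has nonnegative partial sums and a value of $\sum_jS_j^2$ at least as large as the original.*

(ii) *Fix $h,x>0$. There are functions $\theta_i=\theta_i(f_1,\ldots,f_{i-1})\in[\theta^-,\theta^+]$ such that, whenever all $S_j\ge0$, $S_n=0$ and $\sum_jS_j^2\ge x$,*

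$$
\sum_{i=1}^n\{\theta_if_i-\psi(\theta_i)\}\ge3\{xA(h)^2/4\}^{1/3}-(n+1)h.
$$

*Proof.* (i) Reversal replaces $S_j$ by $-S_{n-j}$, so we may assume that $\sum_jS_j\ge0$. Start the sequence just after an index $l$ minimizing $S_l$. The new partial sums are the numbers $S_j-S_l\ge0$ in another order. Since $S_l\le0$, we have $\sum_j(S_j-S_l)^2\ge\sum_jS_j^2$.

(ii) Write $g=h-\psi$ and $A=A(h)$. Put $a_0=0$ and $a_j=\min(x,\sum_{i\le j}S_i^2)$. Define $\theta_{j+1}\in[\theta^-,\theta^+]$ by

$$
\int_{\theta_{j+1}}^{\theta^+}g^{1/2}=Aa_j/x\qquad(j=0,\ldots,n-1).
$$

Under the hypotheses, the $\theta_j$ decrease from $\theta_1=\theta^+$ to $\theta_n=\theta^-$.

For $1\le j<n$, let $w_j=a_j-a_{j-1}\le S_j^2$, let $z_j=\theta_j-\theta_{j+1}$, and let $g_j$ be the maximum of $g$ on $[\theta_{j+1},\theta_j]$. Then $z_jg_j^{1/2}\ge Aw_j/x$. The arithmetic–geometric mean inequality, applied to $z_jS_j/2$, $z_jS_j/2$ and $g_j$, gives

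$$
z_jS_j+g_j\ge3(z_j^2S_j^2g_j/4)^{1/3}\ge3\{A^2/(4x^2)\}^{1/3}w_j.
$$

Now sum over $j$. We have $\sum_jw_j=x$, and summation by parts gives $\sum_jz_jS_j=\sum_i\theta_if_i$.

It remains to bound $\sum_jg_j$. Let $l$ be the last index with $\theta_l\ge0$. Since $g$ is unimodal, $g_j=g(\theta_{j+1})$ for $j<l$, $g_l=h$, and $g_j=g(\theta_j)$ for $j>l$. Hence $\sum_jg_j\le h+\sum_ig(\theta_i)=(n+1)h-\sum_i\psi(\theta_i)$. ∎

### S2. *Proofs of Propositions 1 and 2*

*Proof of Proposition 2.* Put $\tau=m/n$, $f_i=b_i-\tau$ and $x=n^3y$. Let $\mathcal E$ be the event that all $S_j\ge0$, $S_n=0$ and $\sum_jS_j^2\ge x$. The $2n$ rearrangements in Lemma 1(i) preserve the uniform law, so $\mathrm{pr}(\mathcal D\ge y)\le2n\,\mathrm{pr}(\mathcal E)$.

Let $P'$ be the law of independent Bernoulli labels with mean $\tau$. Then $\mathrm{pr}(\mathcal E)=P'(\mathcal E)/P'(S_n=0)$. Also, $P'(S_n=0)\ge(8nv)^{-1/2}\ge(2n)^{-1/2}$ (Cover & Thomas, 2006, Lemma 17.5.1).

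The $\theta_i$ of Lemma 1(ii) are predictable, so $\exp[\sum_i\{\theta_if_i-\psi(\theta_i)\}]$ has mean one under $P'$. By Markov's inequality,

$$
P'(\mathcal E)\le\exp\big(-(n+1)[3\{c_nyA(h)^2/4\}^{1/3}-h]\big).
$$

Optimizing over $h$ completes the proof. ∎

*Proof of Proposition 1.* We first show that

$$
K(\eta)\ge J_\tau\{D(\eta)\}.\tag{3}
$$

This is trivial if $D(\eta)=0$. Otherwise take $f_i=n\int_{(i-1)/n}^{i/n}(\eta-\tau)$, so that $S_j=nd(j/n)$. For every $\theta$, the number $\theta f_i-\psi(\theta)$ is at most the Kullback–Leibler divergence of the Bernoulli law with mean $\tau+f_i$ from that with mean $\tau$. By Jensen's inequality these divergences sum to at most $nK(\eta)$, in any order. Lemma 1 therefore gives

$$
nK(\eta)\ge3\Big\{n^2A(h)^2\sum_jd(j/n)^2/4\Big\}^{1/3}-(n+1)h.
$$

Divide by $n$, let $n\to\infty$ and optimize over $h$ to obtain (3).

Next we construct cases of equality. Fix $h$, and put $T=\int_{\theta^-}^{\theta^+}(h-\psi)^{-1/2}$ and $\mu=T^2/2$. Solve

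$$
\theta''=-\mu\psi'(\theta),\qquad\theta(0)=\theta^+,\qquad\theta'(0)=0.
$$

Then $\theta'^2=2\mu\{h-\psi(\theta)\}$. Thus $\theta$ decreases to $\theta^-$, which it reaches at time $T(2\mu)^{-1/2}=1$, and $\theta'(1)=0$.

Set $\eta_h=\tau+\psi'(\theta)$, which takes values in $(0,1)$. It has $d=-\theta'/\mu$, so its integral is $\tau$. Writing $A=A(h)$, we have $\int_0^1\theta'^2=TA$, and consequently

$$
D(\eta_h)=4A/T^3,\qquad\int_0^1\theta\psi'(\theta)=2A/T,\qquad\int_0^1\psi(\theta)=h-A/T.
$$

Therefore

$$
K(\eta_h)=\int_0^1\{\theta\psi'(\theta)-\psi(\theta)\}=3A/T-h=3\{D(\eta_h)A^2/4\}^{1/3}-h.\tag{4}
$$

By (1) and (3), $K(\eta_h)=J_\tau\{D(\eta_h)\}$.

The substitution $\mathrm{sign}(\theta)\psi(\theta)^{1/2}=h^{1/2}\sin\varphi$ shows that $T$ is continuous in $h$. Hence so is $D(\eta_h)$, and $D(\eta_h)\to0$ as $h\to0$.

With $c=-\log\min(\tau,1-\tau)$, we have $0\le\max\{(1-\tau)\theta,-\tau\theta\}-\psi(\theta)\le c$. It follows that

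$$
2h^{3/2}/(3v)\le A(h)\le2(h+c)^{3/2}/(3v).
$$

The lower bound gives $J_\tau(\delta)=\infty$ for $\delta>\bar\delta_\tau$. Since $K$ is finite, (3) then gives $D(\eta)\le\bar\delta_\tau$ for all $\eta$. The upper bound, with (4) and $K\ge0$, gives $D(\eta_h)\ge\bar\delta_\tau\{h/(h+c)\}^3$. Thus $D(\eta_h)$ takes every value in $(0,\bar\delta_\tau)$.

The function $d$ of $\eta_h$ is concave and lies between zero and $\min\{(1-\tau)u,\tau(1-u)\}$. The latter has squared norm $\bar\delta_\tau$, so $d$ converges to it as $h\to\infty$. By concavity, $\eta_h\to I(u\le\tau)$ almost everywhere, and hence $K(\eta_h)\to H(\tau)$. The indicator itself has $D=\bar\delta_\tau$ and $K=H(\tau)$. Together with (3) and the monotonicity of $J_\tau$, this proves (i) and (ii).

For (iii), let $L=L(h)=\theta^+-\theta^-$. Put $a=(1-\tau)e^{-\tau\theta^--h}$ and $b=\tau e^{(1-\tau)\theta^--h}$. The equations $\psi(\theta^\pm)=h$ become $a+b=1$ and $ae^{-\tau L}+be^{(1-\tau)L}=1$. Thus $b=(e^{\tau L}-1)/(e^L-1)$. Since $e^{-h}=\{a/(1-\tau)\}^{1-\tau}(b/\tau)^\tau$, we obtain

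$$
h=\phi(L)-\tau\phi(\tau L)-(1-\tau)\phi\{(1-\tau)L\},\qquad\phi(x)=\log\frac{\sinh(x/2)}{x/2}.
$$

The function $\chi(x)=x^2/24-\phi(x)$ is strictly increasing for $x>0$, because $\coth y-1/y<y/3$ for $y>0$. Hence

$$
vL^2/8-h=\chi(L)-\tau\chi(\tau L)-(1-\tau)\chi\{(1-\tau)L\}>0.
$$

It follows that

$$
A(h)=\int_0^h\frac{L(y)}{2(h-y)^{1/2}}\,dy>\frac{\pi h}{(2v)^{1/2}}.
$$

Taking $h=\pi^2\delta/v$ in (1) proves the inequality. Finally, $\eta(u)=\tau+\pi(2\delta)^{1/2}\cos\pi u$ has $D(\eta)=\delta$, and $K(\eta)\sim\pi^2\delta/(2v)$ as $\delta/v^2\to0$. ∎

**LEMMA 2.** (i) *For each $\rho\in(0,1)$ there is a constant $C_\rho$ such that, for $\tau\le1/2$, $\delta\le\rho\bar\delta_\tau$ and $0\le x\le1$,*

$$
\delta/\tau\le J_\tau(\delta)\le C_\rho\delta/\tau,\qquad J_\tau(x\delta)\ge\{1-C_\rho(1-x)\}J_\tau(\delta).
$$

(ii) *For $\tau,\tau'\in(0,1)$ and $\delta\ge0$, $J_{\tau'}(\delta)\ge J_\tau(c^2\delta)$, where $c=\min\{\tau/\tau',(1-\tau)/(1-\tau')\}$.*

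*Proof.* (i) The first lower bound follows from Proposition 1(iii). For the upper bound, let $a=1-\rho^{1/2}(1-\tau)$. The function $(\tau/a)I(u\le a)$ has utility $\rho\bar\delta_\tau$. Shrink it linearly towards $\tau$ until its utility is $\delta$. The resulting $\eta$ satisfies

$$
K(\eta)\le v^{-1}\int_0^1(\eta-\tau)^2=\frac{3\delta}{va(1-a)},
$$

where $v\ge\tau/2$, $a\ge1-\rho^{1/2}$ and $1-a\ge\rho^{1/2}/2$.

By (1), $g(y)=J_\tau(y^3\delta)$ is convex on $y\ge0$. With $b=\rho^{-1/6}$ and $y\le1$, this gives $g(1)-g(y)\le(1-y)g(b)/(b-1)$. The bounds just proved, with $\rho^{1/2}$ in place of $\rho$, show that $g(b)/g(1)$ is bounded in terms of $\rho$. Take $y=x^{1/3}\ge x$.

(ii) We may assume that $\delta\le\bar\delta_{\tau'}$. Let $\eta'$ attain $J_{\tau'}(\delta)$. Put $\eta=c\eta'$ if $\tau\le\tau'$, and $1-\eta=c(1-\eta')$ otherwise. Then $\eta$ has integral $\tau$ and utility $c^2\delta$. It arises by randomly changing the label independently of the predictor, which cannot increase mutual information. Apply (3). ∎

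### S3. *Proof of Theorem 2*

We use the inequalities of Bernstein and Bennett (Boucheron et al., 2013, Ch. 2). We also use the bound of Massart (1990): an empirical distribution function based on $\nu$ observations has uniform error above $\{t/(2\nu)\}^{1/2}$ with probability at most $2e^{-t}$.

Let $N=\sum_iB_i$, and let $\tilde D_k$ be (2) with the true labels $B_i$. The true and estimated sets of ones are nested, so their partial sums differ by at most $|N-\lceil n\tau\rceil|$. Define

$$
\mathcal N_t=\{|N-n\tau|\le2nr_t\}.
$$

For $1\le t\le n\tau$, Bernstein's inequality gives $\mathrm{pr}(\mathcal N_t^{\mathrm c})\le2e^{-t}$. Since $nr_t\ge1$, on $\mathcal N_t$ we have

$$
\max_k|\hat D_k^{1/2}-\tilde D_k^{1/2}|\le3r_t.\tag{5}
$$

**LEMMA 3.** *Suppose that Condition 1 holds and that $1\le t\le n\tau$.*

(i) *For every $k$, $\mathrm{pr}(|\tilde D_k^{1/2}-D_k^{1/2}|>6r_t,\ \mathcal N_t)\le6e^{-t}$.*

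(ii) *If $D_k=0$, $x\ge0$ and $x+3r_t\le\tau$, then*

$$
\mathrm{pr}(\tilde D_k^{1/2}\ge x+3r_t,\ \mathcal N_t)\le(2n)^{3/2}\exp\{-nJ_\tau(x^2)\}.
$$

*Proof.* Drop the index $k$, and write $\|f\|_n^2=n^{-1}\sum_if(U_i)^2$.

(i) The variables $d(U_i)^2$ lie in $[0,b^2]$, where $b=\|d\|_\infty$. They have mean $D$ and second moment at most $b^2D$. By Bernstein's inequality, their average exceeds $D+b(2Dt/n)^{1/2}+b^2t/(3n)$ with probability at most $e^{-t}$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, Chernoff's bound shows that it falls below $D-b(2Dt/n)^{1/2}$ with probability at most $e^{-t}$. Hence, for every $t>0$,

$$
\mathrm{pr}\big\{\big|\|d\|_n-D^{1/2}\big|>\|d\|_\infty(2t/n)^{1/2}\big\}\le2e^{-t}.\tag{6}
$$

As $\|d\|_\infty\le\tau\le1/2$, the deviation in (6) is at most $r_t$.

Let $F_b$ be the distribution function of $U$ given $B=b$, with empirical version $\hat F_b$. Let $\hat F$ be the empirical distribution function of all the $U_i$. Then $d(u)=\tau\{F_1(u)-u\}$, and $\tilde D=\|\tilde d\|_n^2$ with $\tilde d=(N/n)(\hat F_1-\hat F)$. Apply Massart's bound to $\hat F$, and to $\hat F_1$ conditionally on the labels. Outside an event of probability $4e^{-t}$,

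$$
\|\tilde d-d\|_\infty\le|N/n-\tau|+(2Nt)^{1/2}/n.
$$

On $\mathcal N_t$ we have $N\le3n\tau$, so the right-hand side is at most $5r_t$. The triangle inequality and (6) prove (i).

(ii) Given the labels, the order of the $U_i$ is uniformly random. On $\mathcal N_t$ we have $0<N<n$, and the factor $c$ in Lemma 2(ii) with $\tau'=N/n$ is at least $1-2r_t/\tau$. For $y=x+3r_t\le\tau$,

$$
c\,c_n^{1/2}y\ge y-2r_t-3\tau/(2n)\ge x.
$$

Apply Proposition 2 and then Lemma 2(ii). ∎

Theorem 2(i) follows from (5), Lemma 3(i) and a union bound. For Theorem 2(ii), outside an event of probability $(6s+2)e^{-t}$, the event $\mathcal N_t$ holds and every active predictor is selected. By (5), a predictor selected on $\mathcal N_t$ has $\tilde D_k^{1/2}\ge\delta^{1/2}-12r_t$. Apply Lemma 3(ii) with $x=\delta^{1/2}-15r_t$ to each predictor with $D_k=0$. ∎

### S4. *Proofs of Theorems 3 and 1*

*Proof of Theorem 3.* Write $J=J_\tau(\delta)$, and let $\eta=\eta_h$ have utility $\delta$. Under $P_0$, let $Y$ be standard normal and let the predictors be uniform, all independent. Let $P_k$ have density $\exp\{\ell(B,Z_k)\}$ with respect to $P_0$, where

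$$
\ell(1,u)=\log\{\eta(u)/\tau\},\qquad\ell(0,u)=\log[\{1-\eta(u)\}/(1-\tau)].
$$

The marginal laws of $Y$ and of $Z$ are unchanged. The conditional $\tau$th quantile is below $q$ where $\eta(Z_k)>\tau$ and above $q$ where $\eta(Z_k)<\tau$. Thus $\mathcal A_\tau=\{k\}$ and $D_k=\delta$.

Under $P_k$, $E(\ell)=J$, $E(e^{-\ell})=1$ and $\ell\le\log(1/\tau)$. The inequality $e^{-z}-1+z\ge z^2/(2+z_+)$ then gives

$$
E(\ell^2)\le\{2+\log(1/\tau)\}J.\tag{7}
$$

Let $\mathcal E_k=\{k\in\check{\mathcal A},|\check{\mathcal A}|\le M\}$. Split $\mathcal E_k$ according to whether the sample log likelihood ratio exceeds $nJ+x$. By Chebyshev's inequality,

$$
P_k(\mathcal E_k)\le e^{nJ+x}P_0(\mathcal E_k)+nJ\{2+\log(1/\tau)\}/x^2.
$$

Since $\sum_kP_0(\mathcal E_k)\le M$, some $k$ has $P_0(\mathcal E_k)\le M/p$. ∎

*Proof of Theorem 1.* Write $\Lambda=nJ_\tau(\delta)$. By Lemma 2(i),

$$
n\delta/\tau\le\Lambda\le C_\rho n\delta/\tau.
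$$

Since $\delta\le\tau^2/3$, Condition 4 implies that $n\tau\to\infty$ and $n^2\delta\to\infty$. Part (ii) follows from Theorem 3 with $x=\epsilon\Lambda/4$, because eventually $\log(1/\tau)\le\log n=o(\Lambda)$.

For (i), Conditions 2 and 3 give $s\le n^{\gamma+2}$ for large $n$. By Lemma 2(i), we can choose $\zeta\le1/20$ so that

$$
J_\tau\{(1-6\zeta)^2\delta\}\ge(1-\epsilon/2)J_\tau(\delta).
$$

Let $t=\zeta^2n\delta/(36\tau)$, so that $r_t=\zeta\delta^{1/2}/6$ and eventually $1\le t\le n\tau$. We claim that, for suitable $\xi,c>0$ and large $n$, with probability at least $1-e^{-c\Lambda}$ the event $\mathcal N_t$ holds and

$$
\min_{k\in\mathcal A_\tau}\tilde D_k^{1/2}\ge(1-\zeta)\delta^{1/2},\qquad\max_{k:D_k\le\xi\delta}\tilde D_k^{1/2}<(1-3\zeta)\delta^{1/2}.\tag{8}
$$

By (5), this gives $\mathcal A_\tau\subseteq\hat{\mathcal A}_\tau\subseteq\{k:D_k>\xi\delta\}$, which proves (i).

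By Lemma 3(i), $\mathcal N_t$ and the first inequality in (8) hold outside an event of probability $(6s+2)e^{-t}$. For the second inequality, fix a predictor with $D\le\xi\delta$ and drop its index. We couple it to a predictor independent of $B$.

*Step* 1: *the coupling.* We have $d'\ge-\tau$ and $d(0)=d(1)=0$. Thus if $|d|$ takes the value $a$, it dominates a triangle of height $a$ and base $a/\tau$ inside $[0,1]$. Hence $D\ge a^3/(3\tau)$, and

$$
\|d\|_\infty\le(3\tau\xi\delta)^{1/3}\le\tau\xi^{1/3}.
$$

Since $d=v(F_1-F_0)$, it follows that $\|F_1-F_0\|_\infty\le2\xi^{1/3}$.

Put $V_i=F_{B_i}(U_i)$. These variables are independent, uniform and independent of the labels, and $|F_b(U_i)-V_i|\le2\xi^{1/3}$ for $b=0,1$. Let $e_b$ be the empirical distribution function of the $V_i$ with $B_i=b$, minus the identity. With $\hat v=N(n-N)/n^2$, almost surely

$$
\tilde d=\hat v(\hat F_1-\hat F_0)=\hat v(e_1\circ F_1-e_0\circ F_0)+(\hat v/v)d.
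$$

The statistic (2) computed from the pairs $(B_i,V_i)$ is $D^\circ=n^{-1}\hat v^2\sum_i\{e_1(V_i)-e_0(V_i)\}^2$. Let $O_b$ be the largest absolute increment of $e_b$ over intervals of length at most $2\xi^{1/3}$. On $\mathcal N_t$, both groups have size at least $n\tau/2$, and $\hat v\le3\tau/2\le3v$. Therefore

$$
\tilde D^{1/2}\le(D^\circ)^{1/2}+(3\tau/2)(O_0+O_1)+3\|d\|_n.\tag{9}
$$

*Step* 2: *the null term.* By Lemma 3(ii) and the choice of $\zeta$,

$$
\mathrm{pr}\{(D^\circ)^{1/2}\ge(1-5\zeta)\delta^{1/2},\ \mathcal N_t\}\le(2n)^{3/2}e^{-(1-\epsilon/2)\Lambda}.
$$

*Step* 3: *the oscillation terms.* Put $y=\zeta\delta^{1/2}/(6\tau)\le1$ and $w=3\xi^{1/3}$. Approximate intervals from inside and outside by intervals with endpoints on a grid of mesh $n^{-2}$. For large $n$, this shows that $O_b$ is at most $y$ plus the largest absolute increment of $e_b$ over grid intervals of length at most $w$. There are at most $n^4$ such intervals.

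Condition on labels in $\mathcal N_t$, and let $n_b$ be the size of group $b$. By Bennett's inequality and $(1+z)\log(1+z)-z\ge(z/2)\log(1+z)$, each increment exceeds $y$ in absolute value with probability at most

$$
2\exp\{-n_by\log(1+y/w)/2\}\le2\exp\{-n_by^2\log(1+1/w)/2\}.
$$

The last step uses concavity of the logarithm. Now $n_by^2\ge\zeta^2\Lambda/(72C_\rho)$. For $\xi$ small enough, depending only on $\epsilon$ and $\rho$, the bound is at most $2e^{-\Lambda}$. Hence the middle term of (9) is at most $\zeta\delta^{1/2}$, except with probability $4n^4e^{-\Lambda}$.

*Step* 4: *the drift term.* Apply (6) with $\Lambda$ in place of $t$. Except with probability $2e^{-\Lambda}$,

$$
\|d\|_n\le(\xi^{1/2}+C_\rho^{1/2}\xi^{1/3})\delta^{1/2}.
$$

For small $\xi$ this is at most $\zeta\delta^{1/2}/3$.

Insert Steps 2–4 in (9), and sum over at most $p\le e^{(1-\epsilon)\Lambda}$ predictors. The second inequality in (8) fails on $\mathcal N_t$ with probability $O(n^4)e^{-\epsilon\Lambda/2}$. Since $t\ge\zeta^2\Lambda/(36C_\rho)$ and $\log n=o(\Lambda)$, the claim follows. ∎

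### S5. *Proofs of Theorems 4 and 5*

*Proof of Theorem 4.* (i) First apply the rule of § 2·2 with the true $q$ and $G$. Given $(Y,Z)$, an observation with $Y\le q$ is retained with probability $G(Y)\kappa/G(Y)=\kappa$. An observation with $Y>q$ is retained with probability $\mathrm{pr}(C>q)=\kappa$. In either case its label is $B$.

Given its size $n_0$, this ideal sample therefore consists of independent copies of $(B,Z)$, and $n_0/n\to\kappa$ in probability. Thus (8), applied with $n_0$, $\epsilon/2$ and $\gamma+1$, holds for the ideal sample with probability tending to one.

The Kaplan–Meier estimators have uniform error $O_{\mathrm p}(n^{-1/2})$ up to any point $q'$ such that $F$ and $G$ are continuous up to $q'$ and $\mathrm{pr}(X>q')>0$ (Breslow & Crowley, 1974). Condition 5 provides such a point $q'>q$. It then gives

$$
|\hat q-q|+\sup_{x\le q'}|\hat G(\hat q)/\hat G(x)-\kappa/G(x)|=O_{\mathrm p}(n^{-1/2}).
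$$

Suppose that the left-hand side is at most $Ln^{-1/2}$. The two rules can then treat observation $i$ differently only if $|X_i-q|\le Ln^{-1/2}$, or if $X_i\le q$ and $|W_i-\kappa/G(X_i)|\le Ln^{-1/2}$. The expected number of such observations is $O(n^{1/2})$. The actual and ideal samples thus differ by $O_{\mathrm p}(n^{1/2})$ insertions and deletions.

In (2), $\nu\mathcal D^{1/2}$ is the $L^2[0,1]$ norm of $u\mapsto S_{\lceil\nu u\rceil}$. This function is within one of $\sum_{i\le\lceil\nu u\rceil}b_i-um$. Deleting an observation changes each of the last two terms by at most one. Hence $\nu\mathcal D^{1/2}$ changes by at most four, for every predictor.

Since $\mathcal D\le1$, the square roots of the actual and ideal statistics differ by $O_{\mathrm p}(n^{-1/2})$, uniformly in $k$. This is $o_{\mathrm p}(\delta^{1/2})$ by Condition 4. The separation in (8) now proves (i).

(ii) Choose $a>0$ with $G(q-a)\le(1+\epsilon/2)\kappa$. Let $Y$ be uniform on $[q-a\tau,q+a(1-\tau)]$, and define $P_k$ as in the proof of Theorem 3. Reveal all $(C_i,Z_i)$, and reveal $Y_i$ whenever $C_i\ge q-a$. These data determine the censored sample.

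Their log likelihood ratio is $\sum_iI(C_i\ge q-a)\ell(B_i,Z_{ik})$. Its mean is at most $(1+\epsilon/2)\kappa\Lambda$, and its variance is $O(\Lambda)$ by (7). Repeat the last step of the proof of Theorem 3 with $x=\epsilon\kappa\Lambda/4$. ∎

*Proof of Theorem 5.* If $Z_k$ is independent of $Y$, Proposition 2 applies to every $\hat D_{k,m}$. A union bound over $m$ gives $\mathrm{pr}(T_k\ge z)\le3n^{5/2}e^{-z}$ for $z>0$, and (i) follows.

For (ii), we have $J_\tau=J_{1-\tau}$, and $T_k$ is almost surely unchanged when $Y$ is replaced by $-Y$. For each $k$ we may therefore assume that $\tau_k\le1/2$. By Lemma 2(i), $n\delta_k/(\tau_k\log n)\to\infty$ uniformly on $\mathcal S$.

Apply Theorem 2(i) to each $k\in\mathcal S$ at its own level, with $t=(\gamma+1)\log n$ and $m_k=\lceil n\tau_k\rceil$. With probability at least $1-8/n$, we have $\hat D_{k,m_k}\ge\{1-o(1)\}\delta_k$ uniformly on $\mathcal S$. Since $n\tau_k/m_k\to1$ uniformly, both parts of Lemma 2 give

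$$
T_k\ge\{1-o(1)\}nJ_{\tau_k}(\delta_k)\ge(1+\epsilon/2)\log p.
$$

This exceeds the threshold for large $n$. ∎
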